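# Exact Scenario Sampling and a Computational Threshold for Large Supermodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how to draw the utility shocks of a supermodular binary-action game exactly from their distribution given the observed minimal equilibrium, and how to estimate the log-likelihood without bias. The importance sampler of Graham and Pelican (2023) has the correct support, but we show that it can require exponentially many draws. In the logit peer effects game with $T$ players and interaction parameter $\delta$, the new sampler needs an expected $O(T/(1-\delta))$ equilibrium computations if $\delta<1$, and $O(T^2)$ if $\delta=1$. This holds for every network, all covariates and every outcome. The range cannot be enlarged: for each $\delta>1$, approximating the log-likelihood on directed networks is NP-hard, even with an error proportional to $T$. The polynomial guarantee extends to probit, multi-action and network formation games under conditions that can be checked from the data.

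## 1 Introduction

Decisions to adopt a technology, take up smoking or form a link are often more attractive when others decide likewise. Such settings are naturally modelled as supermodular games. If play follows the minimal equilibrium, the model has a likelihood. Evaluating it means integrating over all shocks that lead to the observed outcome, a region made up of exponentially many boxes, or *scenarios*.

Krauth (2006) and Soetevent and Kooreman (2007) simulate such likelihoods for small peer groups. Graham and Pelican (2023), henceforth GP, give an importance sampler for general binary supermodular games. Their main theorem says that it draws only scenarios compatible with the outcome, and reaches each with positive probability. This gives consistency as the number of draws grows. It does not say how many draws are needed, a question GP raise in their conclusion.

This paper strengthens their theorem in three ways.

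1. **Exactness.** For every game in their class, we draw each scenario with exactly its conditional probability. We also give an unbiased estimate of the *log*-likelihood, with variance at most linear in the number of actions.
2. **Running time.** For logit peer effects with $\delta\le1$, and for several other families, the expected cost is polynomial. This gives a fully polynomial randomized approximation scheme for the likelihood.
3. **Optimality.** For logit peer effects with any $\delta>1$, no such scheme works on all directed networks unless $\mathrm{NP}=\mathrm{RP}$.

The closest guarantees we know of concern network reliability. Gorodezky and Pak (2014) and Guo and Jerrum (2019) sample random subgraphs conditional on every vertex being connected to a root. Chen and Liu (2026, Corollary C.12) approximate the probability of this event on all directed graphs. In our terms these are games with exponential shocks, in which one active member of a random set of peers triggers action. Choice probabilities are then submodular in the set of active peers. Logit and probit probabilities do not have this property when they are below one half.

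Several ingredients are borrowed. The recursion in our sampler is a form of Huber's (2017) partially recursive acceptance rejection, which extends Wilson (1996). Anand et al. (2025) use a related local sampler for counting. Replacing thresholds by equivalent random rules follows Kempe, Kleinberg and Tardos (2003). Our logit rules adapt the two-coin method of Gonçalves, Łatuszyński and Roberts (2017). The log-likelihood estimate combines a telescoping product (Jerrum, Valiant and Vazirani, 1986) with inverse binomial sampling (DeGroot, 1959; van Opheusden, Acerbi and Ma, 2020). Proving hardness by concentrating a distribution on optimal solutions also goes back to Jerrum et al. The main new step is a cost analysis in which only recursive calls that find an active peer are charged. Together with suitable rules, it reaches the hardness threshold exactly.

Section 2 presents the idea with two players. Section 3 treats peer effects and Section 4 general games. Section 5 gives the hardness result. Proofs are in the appendices.

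Throughout, an action profile is identified with the set of actions taken, and $S+i$ means $S\cup\{i\}$. Shocks are independent, with a continuous distribution function $F$ that is strictly increasing on $\mathbb R$.

## 2 A two-player example

Player $i\in\{1,2\}$ acts if $U_i\le a_i+\delta y_{-i}$. Suppose both are seen to act. Then $U_i\le a_i+\delta$ for both. Given this, player $i$ either acts unconditionally or needs her partner, the latter with probability $q_i=1-F(a_i)/F(a_i+\delta)$. Both act in the minimal equilibrium unless each needs the other. The likelihood is therefore
$$F(a_1+\delta)\,F(a_2+\delta)\,(1-q_1q_2).$$

To sample the two types, first draw the type of player 1. If she acts unconditionally, keep the draw; player 2 can then be drawn freely. If she needs player 2, draw his type. If he needs her too, discard both and start again.

The result has the correct conditional distribution. Player 2 is consulted only when he matters for player 1. The number of attempts is geometric with success probability $1-q_1q_2$, so it also carries information about the likelihood. All three features extend to large games.

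## 3 Peer effect games

### 3.1 Likelihood

There are $T$ players with indices $a_i=X_i'\beta$. The matrix $\mathbf G$ is nonnegative, with zero diagonal and row sums at most one. The row-normalized adjacency matrix of any directed or undirected network qualifies. When the set $S$ acts, player $i$ wishes to act if
$$U_i\le g_i(S),\qquad g_i(S)=a_i+\delta\sum_{j\in S}G_{ij},\qquad\delta\ge0. \tag{1}$$
The minimal equilibrium $Y$ is the limit of the *rounds* $S_0=\emptyset$, $S_r=\{i:U_i\le g_i(S_{r-1})\}$.

Let $A$ be the observed set of active players, $n=|A|$, and $L=\Pr(Y=A)$. Consider a chain $\sigma=(\emptyset=S_0\subsetneq\dots\subsetneq S_k=A)$, and put $g_i(S_{-1})=-\infty$. By monotonicity, the rounds follow $\sigma$ and stop at $A$ exactly when
$$U_i>g_i(A)\quad(i\notin A),\qquad g_i(S_{r-2})<U_i\le g_i(S_{r-1})\quad(i\in S_r\setminus S_{r-1}). \tag{2}$$
Hence $L=\sum_\sigma\pi(\sigma)$, where
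$$\pi(\sigma)=\prod_{i\notin A}\big[1-F(g_i(A))\big]\prod_{r=1}^k\ \prod_{i\in S_r\setminus S_{r-1}}\big[F(g_i(S_{r-1}))-F(g_i(S_{r-2}))\big]. \tag{3}$$

The values of $g_i$ cut the real line into intervals. A scenario $\mathbf b$ is a product of such intervals, one per player. Write $\zeta(\mathbf b)$ for its probability and $\mathbb B_A$ for the set of scenarios on which $Y=A$. The zero-variance importance distribution is $\zeta(\mathbf b)/L$ on $\mathbb B_A$.

### 3.2 Importance sampling in large networks

GP draw each inactive player's shock above $g_i(A)$, and then take the active players in a fixed order. For player $i$ they compute the minimal equilibrium $\tilde Y$ with $i$ held inactive and the undrawn players held active. They then draw $U_i$ from $F$ truncated above at $\bar u_i=g_i(\tilde Y)$. When all players are active, the importance weight is $\prod_iF(\bar u_i)$.

GP suggest that a good ordering may reduce simulation error. No ordering prevents exponential cost.

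**Proposition 1.** *Place $T\ge6$ players on an undirected ring, with weights $1/2$, a common index $a$ and any $\delta>0$. Suppose all are active. Let $\hat L$ average $R$ independent GP weights, drawn at these parameter values in any fixed order of players. There is $c>0$, depending only on $(F,a,\delta)$, such that*
$$\Pr\big(\hat L\ge e^{-cT}L\big)\le e^{-cT}\qquad\text{whenever }R\le e^{cT}.$$

*Proof.* See Appendix D.

### 3.3 Exact sampling

We replace each active player's shock by a random rule that usually refers to few peers.

**Definition.** A *rule* for $i\in A$ is a random pair consisting of a function and an interview.

* The function $h_i:2^A\to\{0,1\}$ is nondecreasing and ignores $i$ itself. For some constant $c_i>0$,
$$p_i(S):=\Pr(h_i(S)=1)=c_iF(g_i(S))\qquad\text{for all }S\subseteq A. \tag{4}$$
* The interview is a decision tree that asks questions "is $j\in S$?" about distinct $j\in A\setminus\{i\}$. If $J_i(S)$ is the set it asks about, then
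$$h_i(S')=h_i(S'\cap J_i(S))\qquad\text{for all }S'\supseteq S\cap J_i(S). \tag{5}$$

Condition (5) says that peers who were not asked about are irrelevant, as long as those found active stay active. It holds if the interview stops only after it has found enough active peers to make $h_i=1$, or has asked about every argument of $h_i$.

Rules always exist. The *basic rule* draws $V$ from $F$ truncated above at $g_i(A)$ and sets $h_i(S)=\mathbf 1(V\le g_i(S))$. It asks nothing if $h_i(\emptyset)=1$, and otherwise asks about every argument of $g_i$ in $A$. Appendix B constructs better rules.

For disjoint $B,D\subseteq A$, let $\operatorname{cl}(B;D)$ be the smallest set $S\supseteq B$ that contains every $j\in D$ with $h_j(S)=1$. It is the minimal equilibrium when $B$ is held active, $D$ follows its rules, and everyone else is held inactive.

The algorithm maintains disjoint sets $O$ of *open* players and $D$ of *done* players. Each done player has a rule.

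> **Algorithm 1: Exact Scenario Sampler**
>
> 1. Set $O=D=\emptyset$. While some $i\in A$ is not in $D$, call Visit$(i)$ for the first such $i$.
> 2. Compute the chain $\sigma$ given by $S_0=\emptyset$, $S_r=\{i\in A:h_i(S_{r-1})=1\}$.
> 3. Draw the $U_i$ independently from $F$ truncated to the intervals (2). Return $\mathbf U$.

> **Algorithm 2: Visit$(i)$**
>
> 1. Record $E=O\cup D$. Then add $i$ to $O$.
> 2. Draw a fresh rule for $i$ and run its interview. When it asks about $j$:
>    * if $j\notin O\cup D$, first call Visit$(j)$;
>    * answer yes if and only if $j\in\operatorname{cl}(\emptyset;D)$.
> 3. Let $N=D\setminus E$. If $h_i(\operatorname{cl}(E;N))=1$, *accept*: move $i$ from $O$ to $D$ and return. Otherwise *reject*: remove $N$ from $D$, forget the rules of $N+i$, and go to Step 2.

A *trial* is one pass through Steps 2 and 3. We measure cost by the total number of trials, including those in nested calls. Apart from its nested calls, a trial requires one rule and at most two equilibrium computations.

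The same routine estimates $\ln L$. Label $A=\{1,\dots,n\}$. Independently for each $i$, run Visit$(i)$ from $O=\{1,\dots,i-1\}$ and $D=\emptyset$. Let $K_i$ count the rejections of this outermost call. With $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$, set
$$\hat\ell=\sum_{i\notin A}\ln\big[1-F(g_i(A))\big]-\sum_{i\in A}\big(\ln c_i+H_{K_i}\big). \tag{6}$$

**Theorem 1 (Sharp threshold for logit peer effects).** *Consider game (1) with standard logistic shocks.*

*(i) Let $\delta\le1$, and use the rules of Appendix B.1. For all $\mathbf G$, all indices and every $A$, Algorithm 1 draws exactly from the law of $\mathbf U$ given $Y=A$. Moreover $\mathbb E\hat\ell=\ln L$ and $\operatorname{Var}\hat\ell\le\pi^2n/6$. Each procedure uses an expected number of trials at most*
$$e\,n\min\Big\{n,\frac1{1-\delta}\Big\}.$$

*(ii) For each $\delta>1$ there is $c>0$ such that approximating $\ln L$ within $\pm cT$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves this accuracy with probability $3/4$, or draws scenarios within total variation distance $1/2$ of their conditional law.*

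*Proof.* Part (i) follows from Theorem 2 and Proposition 2(a), since $\Delta_i\le\delta$ here. Part (ii) follows from Theorem 3, since $f(z)/F(z)=1-F(z)\to1$ as $z\to-\infty$. ∎

### 3.4 Technical comments

**Accuracy.** By Chebyshev's inequality, the mean of $\lceil7n/\varepsilon^2\rceil$ copies of $\hat\ell$ is within $\varepsilon$ of $\ln L$ with probability at least $3/4$. For fixed $\delta<1$, this gives $L$ within a factor $e^{\pm\varepsilon}$ in $O(n^2/\varepsilon^2)$ expected trials.

**Scores.** Suppose $F$ is differentiable, and that near a parameter value $\theta$ each $g_i$ is differentiable in $\theta$ and nondecreasing in $S$. Algorithm 1 draws $\sigma$ with probability $\pi(\sigma)/L$. A term of (3) that vanishes at $\theta$ is at a local minimum and has zero gradient. Hence $\mathbb E\,\nabla_\theta\ln\pi(\sigma)=\nabla_\theta\ln L$. A single draw gives an unbiased score, for any number of strategic parameters.

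**Cost model.** Arithmetic, evaluation of $F$ and draws from standard univariate distributions are counted as single operations. The rules in Theorem 1(i) need only coin flips with efficiently computable biases.

## 4 Supermodular games

Now let each of $T$ players take $M$ binary actions, and let $i$ range over the $TM$ player–action pairs.

**Assumption 1.** Each $g_i(S)$ is real-valued, nondecreasing in $S$, and unaffected by whether $i\in S$. The outcome is the least solution of $Y=\{i:U_i\le g_i(Y)\}$.

This least solution is the equilibrium used in GP's algorithms and proofs. Equations (2)–(6) and both algorithms apply unchanged. For given rules define
$$\rho_i=\max_{S\subseteq A}\frac{\mathbb E\,|J_i(S)\cap S|}{p_i(S)},\qquad\rho=\max_{i\in A}\rho_i,\qquad p_*=\min_{i\in A}p_i(\emptyset)>0.$$
The numerator of $\rho_i$ counts only the questions answered yes.

**Theorem 2 (Exact sampler, general case).** *Under Assumption 1, for every $A$ and any rules:*

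*(i) Algorithm 1 halts almost surely and draws exactly from the law of $\mathbf U$ given $Y=A$. In particular, it selects each $\mathbf b\in\mathbb B_A$ with probability $\zeta(\mathbf b)/L$.*

*(ii) $\mathbb E\hat\ell=\ln L$ and $\operatorname{Var}\hat\ell\le\pi^2n/6$.*

*(iii) Each procedure uses at most $n(1+\rho+\dots+\rho^{n-1})/p_*$ trials in expectation.*

*Proof.* See Appendix A.

Part (i) gives both properties that GP prove for their sampler. To use part (iii) we need rules with $\rho\le1$. On subsets of $A$, write
$$g_i(S)=a_i+\sum_rw_{ir}s_{ir}(S),\qquad w_{ir}>0.$$
Here each *term* $s_{ir}$ is a nondecreasing zero–one function of $d_{ir}$ actions in $A\setminus\{i\}$, with $s_{ir}(\emptyset)=0$ and $s_{ir}(A)=1$. Put
$$\Delta_i=\sum_rw_{ir}d_{ir}.$$
Call $g_i$ *linear* if every $d_{ir}=1$. Let $\psi=\phi/\Phi$ be the ratio of the standard normal density to its distribution function.

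**Proposition 2.** *In each case below, action $i$ has an explicit rule with the stated bound. In cases (a)–(c), $p_i(\emptyset)\ge1/e$.*

| | Shocks | Condition | Bound on $\rho_i$ |
|---|---|---|---|
| (a) | logistic | $\Delta_i\le1$ | $\Delta_i$ |
| (b) | logistic | $g_i$ linear and $a_i\ge0$ | $e^{-a_i}$ |
| (c) | normal | $\Delta_i\psi(a_i)\le1$, and either $g_i$ linear or $a_i\le0$ | $\Delta_i\psi(a_i)$ |
| (d) | any $F$ | $g_i$ has $d$ arguments in $A$, and $\kappa:=d\,[1-F(a_i)/F(g_i(A))]\le1$ | $\kappa$ |

*Proof.* See Appendix B.

Thus, if every active action satisfies one of (a)–(c), at most $en^2$ trials are needed in expectation. If also $\rho<1$, at most $en/(1-\rho)$ are needed. Actions not taken face no condition.

### Examples

**Example 1 (Adoption on networks).** In game (1), with or without row normalization, $\Delta_i=\delta\sum_{j\in A}G_{ij}$. Only peers observed to act count. With equal weights, case (a) allows $\delta=4$ if no adopter has more than a quarter of her peers adopting. Case (b) allows any $\delta$ for players whose stand-alone adoption probability is at least one half.

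**Example 2 (Multi-action peer effects).** Let the return to one action rise linearly with the player's other actions and with peer averages of each action. Then $g_i$ is linear, and $\Delta_i$ is at most the sum of the interaction coefficients in that equation.

**Example 3 (Supported links).** In GP's network formation model, link $(t,s)$ has index $a_{ts}+\delta\sum_ry_{rt}y_{rs}$. Each term involves two links. So $\Delta_{ts}$ is $2\delta$ times the number of observed supporters of the link. Sender and receiver effects enter only through $a_{ts}$.

## 5 Limits to likelihood simulation

Some restriction on the strength of interaction is necessary for any algorithm.

**Theorem 3 (Hardness).** *Fix $F$, $a$ and $\delta>0$. Suppose $F$ has derivative $f(a+\delta)$ at $a+\delta$, and*
$$\delta f(a+\delta)>F(a+\delta).$$
*Then the conclusions of Theorem 1(ii) hold for game (1) with shock distribution $F$. They hold even when every index equals $a$, all players are active, and $\mathbf G$ is the row-normalized adjacency matrix of a directed network of bounded degree.*

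*Proof.* See Appendix C.

For probit peer effects with all indices at least $a$, the problem is therefore tractable if $\delta\psi(a)\le1$ and hard if $\delta\psi(a+\delta)>1$. At $a=-2$ it is tractable for $\delta\le0.42$ and hard at $\delta=0.53$. Since $\psi(z)\sim|z|$ as $z\to-\infty$, both boundaries are asymptotic to $1/|a|$. With unrestricted indices, the probit problem is hard for every $\delta>0$.

## 6 Conclusion

Scenarios can be drawn exactly in any binary supermodular game with minimal equilibrium selection. For logit peer effects with arbitrary networks and covariates, this can be done efficiently if and only if $\delta\le1$, assuming $\mathrm{NP}\ne\mathrm{RP}$.

Several questions remain. The hardness result is a worst-case statement about directed networks, so undirected networks or typical outcomes may permit more. The two probit boundaries agree only asymptotically. Outside the cases of Proposition 2, an exact draw may take exponential time, whereas a single GP draw is always cheap. We have not compared the two methods numerically.

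## Appendix A: Proof of Theorem 2

For $B\subseteq A$, give the members of $A\setminus B$ independent rules. Let $\mathcal E_B$ be the event $\operatorname{cl}(B;A\setminus B)=A$. Write $Z_B$ for its probability and $\mu_B$ for the law of these rules conditional on it. Then $Z_A=1$ and $Z_B\ge\prod_{j\in A\setminus B}p_j(\emptyset)>0$.

**Lemma A.1.** *For $i\in A\setminus B$, the event $\mathcal E_B$ occurs if and only if $\mathcal E_{B+i}$ occurs and $h_i(\operatorname{cl}(B;A\setminus(B+i)))=1$.*

*Proof.* Let $X=\operatorname{cl}(B;A\setminus(B+i))$. If $h_i(X)=0$, then $X$ is closed under every rule and omits $i$, so $\mathcal E_B$ fails. If $h_i(X)=1$, then $\operatorname{cl}(B;A\setminus B)$ contains $i$ and so equals $\operatorname{cl}(B+i;A\setminus(B+i))$. ∎

A *state* consists of $O$, $D$ and the rules of $D$. Write $E=O\cup D$ and $C=\operatorname{cl}(\emptyset;D)$. Call the state *admissible* if
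$$h_j(S)=h_j(S\cap E)\qquad\text{for all }j\in D\text{ and all }S\supseteq C. \tag{7}$$
Every state with $D=\emptyset$ is admissible. By monotonicity, (7) remains true for a given $j$ when $E$ and $C$ grow.

**Lemma A.2.** *Take an admissible state and assign arbitrary rules to $A\setminus E$. Let $N\subseteq D$ and $D\setminus N\subseteq B\subseteq E\setminus N$. Then*
$$\operatorname{cl}\big(B;N\cup(A\setminus E)\big)\cap E=\operatorname{cl}(B;N)\supseteq C.$$
*In particular, taking $B=\emptyset$ and $N=D$ gives $\operatorname{cl}(\emptyset;A\setminus O)\cap E=C$.*

*Proof.* The set $X=\operatorname{cl}(B;N)$ contains $D\setminus N$ and is closed under the rules of $N$. It is thus closed under all rules of $D$, so $X\supseteq C$. For $j\in N\setminus X$, (7) gives $h_j(X\cup(A\setminus E))=h_j(X)=0$. Hence $X\cup(A\setminus E)$ is closed under the rules of $N\cup(A\setminus E)$ and contains the larger closure. That closure in turn contains $X$. ∎

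To *complete* a state is to keep its rules and draw those of $A\setminus E$ from $\mu_E$. Completion is used only in the analysis. Define $t_0=0$ and $t_m=1/p_*+\rho\,t_{m-1}$, a nondecreasing sequence.

**Lemma A.3.** *Call Visit$(i)$ from an admissible state, with $i\notin E$ and $m=|A\setminus E|$.*

*(a) The call halts almost surely in an admissible state. The set $O$ and the old rules are unchanged, and $i$ is done.*

*(b) Its own trials are independent, and each is accepted with probability $\alpha=Z_E/Z_{E+i}$.*

*(c) Completing the final state gives the rules of $A\setminus E$ the law $\mu_E$, just as completing the initial state does.*

*(d) The expected number of trials, including nested ones, is at most $t_m\Pr(i\in C')$, where $C'$ is the final value of $C$.*

*Proof.* We use induction on $m$. Nested calls have smaller $m$, and there are none when $m=1$.

Each trial starts from the admissible state $(O+i,D)$ with fresh randomness, so trials are independent and identically distributed. Consider one trial. It makes at most $m-1$ nested calls. By induction it reaches Step 3 in an admissible state $(O+i,D\cup N)$. Denote the sets $E$ and $C$ of that state by $E_1$ and $C_1$. Complete that state, and let $\mathbf h^*$ be the resulting rules on $A\setminus(E+i)$.

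*Step 1: the law of $\mathbf h^*$.* Condition on the rule of $i$. Each nested call is chosen on the basis of the past. By (c), each leaves the conditional law of the completed state unchanged. Therefore $\mathbf h^*$ has law $\mu_{E+i}$ and is independent of the rule of $i$.

*Step 2: the answers.* Let $S^*=\operatorname{cl}(\emptyset;A\setminus(O+i))$, computed from the old rules and $\mathbf h^*$. By Step 1, $S^*$ is independent of the rule of $i$.

When the question about $j$ is answered, the state is admissible and $j$ is open or done. All rules of that state survive until Step 3 of the trial. By Lemma A.2, the answer is yes exactly when $j\in S^*$. So the interview asks about $J=J_i(S^*)\subseteq E_1$, and its yes-answers form the set $J\cap S^*\subseteq C_1$. By (5) and monotonicity,
$$h_i(S)=h_i(S\cap E_1)\qquad\text{for all }S\supseteq C_1. \tag{8}$$

*Step 3: acceptance.* Let $X=\operatorname{cl}(E;N)$ and $X^*=\operatorname{cl}(E;A\setminus(E+i))$. Apply Lemma A.2 to the state $(O+i,D\cup N)$ with $B=E$. It gives $X^*\cap E_1=X\supseteq C_1$. By (8), $h_i(X^*)=h_i(X)$.

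Since $\mathbf h^*$ satisfies $\mathcal E_{E+i}$, Lemma A.1 shows that the trial is accepted exactly when $(h_i,\mathbf h^*)$ satisfies $\mathcal E_E$. This has probability $Z_E/Z_{E+i}>0$. Conditional on it, the rules have law $\mu_E$. This proves (b), (c) and halting. Equation (8) shows that the state remains admissible when $i$ becomes done, which proves (a).

*Step 4: cost.* Given the past, a nested call Visit$(j)$ has expected cost at most $t_{m-1}$ times the probability that the ensuing answer is yes. This is (d) for that call. Summing over calls, and using the independence in Step 2, the expected cost of one trial is at most
$$1+t_{m-1}\,\mathbb E|J_i(S^*)\cap S^*|\ \le\ \Big(\frac1{p_*}+\rho\,t_{m-1}\Big)\mathbb E\,p_i(S^*)\ =\ t_m\Pr(h_i(S^*)=1).$$
If $h_i(S^*)=1$, then (5) gives $h_i(J\cap S^*)=1$, and hence $h_i(C_1)=1$. The trial is then accepted and $i\in C'$. Thus
$$\Pr(h_i(S^*)=1)\le\alpha\Pr(i\in C').$$
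By Wald's identity, the expected cost of the call is that of one trial divided by $\alpha$. This proves (d). ∎

*Proof of Theorem 2.* By Lemma A.3(c), applied to the successive calls, Step 1 of Algorithm 1 produces rules with law $\mu_\emptyset$. Under independent rules, a chain $\sigma$ ending at $A$ has probability
$$\prod_r\prod_{i\in S_r\setminus S_{r-1}}\big[p_i(S_{r-1})-p_i(S_{r-2})\big],\qquad p_i(S_{-1})=0,$$
because each $h_i$ is monotone. By (3) and (4), this is proportional to $\pi(\sigma)$. Step 2 therefore draws $\sigma$ with probability $\pi(\sigma)/L$. By (2), Step 3 draws $\mathbf U$ from its law given $\sigma$. This proves (i).

Summing over $\sigma$ gives
$$L=Z_\emptyset\prod_{i\in A}c_i^{-1}\prod_{i\notin A}\big[1-F(g_i(A))\big].$$
Also $Z_\emptyset=\prod_i\alpha_i$, where $\alpha_i=Z_{\{1,\dots,i-1\}}/Z_{\{1,\dots,i\}}$. By Lemma A.3(b), $\Pr(K_i\ge k)=z^k$ with $z=1-\alpha_i$. Hence
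$$\mathbb EH_{K_i}=\sum_{k\ge1}\frac{z^k}k=-\ln\alpha_i,\qquad
\mathbb EH_{K_i}^2=\sum_{k\ge1}z^k\Big(\frac{2H_{k-1}}k+\frac1{k^2}\Big)=(\ln\alpha_i)^2+\sum_{k\ge1}\frac{z^k}{k^2}.$$
The $K_i$ are independent, so (ii) follows.

Each procedure makes at most $n$ outermost calls, each of expected cost at most $t_n$. This proves (iii). ∎

## Appendix B: Proof of Proposition 2

Drop the subscript $i$, and put $W=\sum_rw_r\le\Delta$, so that $g(A)=a+W$. If $W=0$, take $h\equiv1$ and ask nothing. Assume from now on that $W>0$.

**Lemma B.1.** *Suppose $|J(S)\cap S|+1-h(S)\le K$ for all $S$, where $K$ is a random variable with $\mathbb EK\le\kappa\le1$. Then $\rho_i\le\kappa$.*

*Proof.* We have $\mathbb E|J(S)\cap S|\le\kappa-1+p(S)\le\kappa\,p(S)$. ∎

Case (d) follows from the basic rule with $K=d\,\mathbf 1(V>a)$. Indeed, if $h(S)=0$, then at least one of the $d$ answers is no.

### B.1 Logistic shocks, case (a)

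A *clause* includes each term $r$ independently with probability $1-e^{-w_r}$. It holds at $S$ if all its terms equal one there. This has probability $z=e^{-b}$, where
$$b=g(A)-g(S)=\sum_{r:\,s_r(S)=0}w_r.$$

Let $q=F(a+W)$. Draw one clause, and after each clause draw another independent one with probability $q$. Set $h(S)=1$ if some clause holds at $S$. The interview reads the clauses in order, asks about all actions in each, and stops at the first clause that holds. Thus (5) is satisfied. The list can be cut at its first empty clause, so its expected length is at most $e^W\le e$.

The expected number of clauses read is $\sum_{k\ge0}[q(1-z)]^k=1/(1-q+qz)$. Therefore
$$p(S)=\frac z{1-q+qz}=\frac{F(g(S))}{F(a+W)}.$$
This is (4), and it gives $p(\emptyset)\ge e^{-W}\ge1/e$.

A term with $s_r(S)=0$ has at most $d_r-1$ of its actions in $S$. So a clause yields at most $\Delta-b$ yes-answers in expectation. Whether a clause is read is independent of its contents. Hence, using $\Delta\le1$,
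$$\frac{\mathbb E|J(S)\cap S|}{p(S)}\le(\Delta-b)e^b\le\Delta(1-b)e^b\le\Delta .$$

### B.2 Logistic shocks, case (b)

Here terms are single actions. Draw $K$ with $\Pr(K=k)=F(a)(1-F(a))^k$ for $k\ge0$, so that $\mathbb EK=e^{-a}\le1$. Draw $K$ independent groups, each including term $r$ independently with probability $1-e^{-w_r}$. Set $h(S)=1$ if every group meets $S$. With $u=g(S)-a$,
$$p(S)=\mathbb E(1-e^{-u})^K=\frac1{1+e^{-a-u}}=F(g(S)).$$
In particular $p(\emptyset)\ge1/2$.

The interview scans each group until it finds a member of $S$ or exhausts the group. Condition (5) holds group by group. There is at most one yes per group, and if $h(S)=0$ some group has none. Lemma B.1 applies.

### B.3 Normal shocks, case (c)

We use two standard facts: $\psi$ is decreasing, and $\psi(a)+a\ge a^+$. The first gives $\Phi(a)/\Phi(a+W)\ge e^{-W\psi(a)}\ge1/e$.

Let $\bar a=a+W/2$, with positive and negative parts $\bar a^+$ and $\bar a^-$. Draw a standard normal $V$ conditional on $V\le a+W$. If $V\le a$, take $h\equiv1$, ask nothing, and put $K=0$.

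Otherwise put $u=V-a$ and $b=W-u$. Draw independent Poisson variables $N_0,N_1,N_2$ with means $ub/2$, $\bar a^-u$ and $\bar a^+b$. Set $k=N_0+N_1$ and $l=N_0+N_2$. Draw a *panel* of $k+l+1$ terms independently with probabilities $w_r/W$; only their multiplicities need be stored. Set $h(S)=1$ if at least $k+1$ panel entries equal one at $S$.

*Verification of (4).* As a function of $u\in(0,W)$,
$$\phi(a+u)\propto\exp\big(ub/2+\bar a^-u+\bar a^+b\big).$$
This cancels the exponential factors in the Poisson probabilities. Given $(N_0,N_1,N_2)$, the density of $u$ is therefore proportional to $u^kb^l$. That is, $u/W$ is $\mathrm{Beta}(k+1,l+1)$.

Each panel entry equals one at $S$ with probability $x=(g(S)-a)/W$. Moreover
$$\Pr\big(\mathrm{Bin}(k+l+1,x)\ge k+1\big)=\Pr\big(\mathrm{Beta}(k+1,l+1)\le x\big).$$
Thus $p(S)=\Pr(V\le g(S))=\Phi(g(S))/\Phi(a+W)$.

*Moments.* Use $\int_0^W[1-u(a+u)]\phi(a+u)\,du=W\phi(a+W)$ to obtain
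$$\Phi(a+W)\,\mathbb E[k+1;\,V>a]=W\phi(a+W)+\int_0^Wu\,(\bar a^++u/2)\,\phi(a+u)\,du. \tag{9}$$
Since $\mathbb E[l\mid u]=b(\bar a^++u/2)$, also
$$\Phi(a+W)\,\mathbb E[k+l+1;\,V>a]=W\phi(a+W)+\int_0^WW(\bar a^++u/2)\,\phi(a+u)\,du. \tag{10}$$
We compare both with an identity that follows by direct integration:
$$\Phi(a+W)\,W\psi(a)=W\phi(a+W)+\int_0^WW\big(\psi(a)+a+u\big)\,\phi(a+u)\,du. \tag{11}$$

*Linear $g$.* Ask about the panel's actions one at a time. Stop when those found active account for $k+1$ entries, or when none remain. Then (5) holds, and the hypothesis of Lemma B.1 on answers holds with $K=k+1$. For $0\le u\le W$,
$$u(\bar a^++u/2)\le u(a^++W)\le W(a^++u)\le W(\psi(a)+a+u).$$
So (9) and (11) give $\mathbb EK\le W\psi(a)=\Delta\psi(a)$.

*General $g$ with $a\le0$.* Ask about every action in the panel, and let $K$ be the sum of $d_r$ over its entries. If $h(S)=0$, some answer is no, so $|J(S)\cap S|+1-h(S)\le K$.

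Now $\psi(a)^2\ge\psi(0)^2=2/\pi>1/2$. Hence $W\le1/\psi(a)\le2\psi(a)$, and so $\bar a^+\le\psi(a)+a$. A panel entry has mean size $\Delta/W$. Equations (10) and (11) therefore give $\mathbb EK\le\Delta\psi(a)$.

Lemma B.1 completes both cases. ∎

## Appendix C: Proof of Theorem 3

We use the following known result (Alimonti and Kann, 2000; see Chlebík and Chlebíková, 2006, for explicit gaps). There is $\eta>0$ such that, given a 3-regular graph on $N$ vertices and a number $\nu_0$, it is NP-hard to distinguish $\nu\le\nu_0$ from $\nu>\nu_0+\eta N$. Here $\nu$ is the size of a minimum vertex cover.

**Constants.** Let $\chi(x)=F(a+\delta x)/F(a+\delta)$ on $[0,1]$. It is continuous and increasing, with $\chi(0)>0$, $\chi(1)=1$ and $\chi'(1)>1$. So it has a largest fixed point $x_*$ in $(0,1)$, and $x_*<\chi(x)<x$ on $(x_*,1)$. Iterates of $\chi$ started in this interval converge to $x_*$.

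Choose positive integers $k$ and $m$ with
$$\frac k{k+3}>x_*,\qquad\gamma:=m\ln(1/x_*)\ge\frac8\eta.$$
Two further constants, $\ell$ and $K$, are chosen below.

**The network.** Each vertex $v$ of the graph becomes a *module*. It contains $km$ players with no peers, $\ell$ layers of $K$ players, and $m$ *outputs*. Its *inputs* are the $3m$ outputs of the three neighbouring modules.

* The peers of a player in layer 1 are the inputs and the module's $km$ peerless players.
* The peers of a player in a later layer are the players in the preceding layer.
* The peers of an output are the players in layer $\ell$.

Degrees are bounded, and $T=N(km+\ell K+m)$. Let $A$ be the set of all players.

Condition on $U_i\le g_i(A)$ for all $i$. This event is necessary for $Y=A$, and its probability is an explicit product. Shocks remain independent, and peerless players always act. Any other player is willing to act with probability $\chi(x)$ when a fraction $x$ of her peers do. Let $Q$ be the conditional probability that $Y=A$.

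**One module.** Hold exactly $j$ inputs of module $v$ active and solve the module layer by layer. Let $\mathcal A_v(j)$ be the event that all its outputs act. This event depends only on the module's own shocks and increases with $j$. When $j=3m$, the whole module acts.

For $j<3m$, layer 1 sees the fraction $x_0=(km+j)/((k+3)m)$, which lies in $(x_*,1)$. As $K\to\infty$, the active fraction of layer $r$ converges in probability to the iterate $\chi^{\circ r}(x_0)$. This follows from the law of large numbers and induction on $r$. Hence $\Pr(\mathcal A_v(j))\to[\chi^{\circ(\ell+1)}(x_0)]^m$. Choosing first $\ell$ and then $K$ large, we obtain
$$\tfrac12e^{-\gamma}\le\Pr(\mathcal A_v(0))\le\Pr(\mathcal A_v(3m-1))\le2e^{-\gamma}. \tag{12}$$
All the constants depend only on $(F,a,\delta)$.

**Lower bound on $Q$.** Suppose $\mathcal A_v(0)$ occurs for every $v$ in a minimum cover. The outputs of these modules act in the minimal equilibrium. Every other module then has all its inputs active, so its outputs act too. Now all inputs everywhere are active, and everyone acts. By (12),
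$$Q\ge2^{-N}e^{-\gamma\nu}.$$

**Upper bound on $Q$.** Let $\Gamma=\{v:\mathcal A_v(3m-1)\text{ occurs}\}$. We claim that $Y=A$ forces $\Gamma$ to be a vertex cover.

Suppose an edge $uv$ has neither endpoint in $\Gamma$. Let modules $u$ and $v$ play their layer-by-layer solutions for $j=3m-1$, and let everyone else act. Each of the two modules has an inactive output, so each has at most $3m-1$ active inputs. The best reply to this profile is therefore contained in the profile. The rounds never leave it, and $Y\ne A$. This proves the claim.

Summing over at most $2^N$ covers and using (12),
$$Q\le4^Ne^{-\gamma\nu}.$$

**Estimation.** The two bounds give $|\ln Q+\gamma\nu|\le N\ln4$. An estimate of $\ln L$ within $\pm N$ therefore determines $\nu$ within $3N/\gamma<\eta N/2$. Because $\ln4<2$, fixed rational approximations of the constants suffice. This proves NP-hardness with $c=1/(km+\ell K+m)$. A randomized estimator would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

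**Sampling.** The set $\Gamma$ can be computed from the scenario. The same bounds give
$$\Pr\big(|\Gamma|>\nu+\eta N\ \big|\ Y=A\big)\le\frac{4^Ne^{-\gamma(\nu+\eta N)}}{2^{-N}e^{-\gamma\nu}}\le(8e^{-8})^N<\frac14 .$$
A sampler within total variation distance $1/2$ would thus produce a cover of size at most $\nu+\eta N$ with probability at least $1/4$. Covers can be verified, so this gives $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix D: Proof of Proposition 1

A scenario in $\mathbb B_A$ is described by $\mathbf k\in\{0,1,2\}^T$, where $k_i$ is the number of active neighbours that $i$ needs. Let $\omega(\mathbf k)=\prod_iF(\bar u_i)$ be its weight. The GP sampling law is $\lambda=\zeta/\omega$ and the conditional law is $\mu=\zeta/L$. We bound their affinity
$$\mathcal H=\sum_{\mathbf k}\sqrt{\lambda(\mathbf k)\mu(\mathbf k)}=\mathbb E_\lambda\sqrt{\omega/L}.$$

Mark $\lfloor T/6\rfloor$ disjoint blocks of six consecutive players. Call a block *good* if the players in positions 1, 2, 5 and 6 have $k_i=0$. Let $\xi$ record all coordinates except the middle pairs of good blocks, and let $N(\xi)$ count the good blocks.

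In a good block, the four outer players act in every equilibrium computation, unless one of them is the player being held inactive. So the middle pair affects $\bar u_i$ only at positions 2 to 5 of its own block. These four thresholds depend on no other unrecorded coordinates. Given a feasible $\xi$, the only constraint on each such pair is that it differ from $(2,2)$. The pairs are therefore conditionally independent under both $\lambda$ and $\mu$.

The two conditional laws of a pair differ. At $(0,0)$, all four weight factors equal $F(a+\delta)$. If instead the member drawn first needs two neighbours and the other needs none, then the second member's factor is $F(a+\delta/2)$, and no factor is larger than before. A block has finitely many relative orderings. So the affinity of the two conditional laws is at most some $r<1$ that depends only on $(F,a,\delta)$. By Cauchy–Schwarz,
$$\mathcal H\le\sum_\xi\sqrt{\lambda(\xi)\mu(\xi)}\;r^{N(\xi)}\le\big(\mathbb E_\lambda\,r^{2N(\xi)}\big)^{1/2}.$$

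Under $\lambda$, each $k_i$ is zero with probability at least $F(a)$, whatever was drawn before. Hence $N(\xi)$ stochastically dominates a $\mathrm{Bin}(\lfloor T/6\rfloor,F(a)^4)$ variable. It follows that $\mathcal H\le e^{-2cT}$ for some $c>0$ depending only on $(F,a,\delta)$.

Finally, subadditivity of the square root gives $\mathbb E\sqrt{\hat L/L}\le\sqrt R\,\mathcal H$. For $R\le e^{cT}$, Markov's inequality yields
$$\Pr\big(\hat L\ge e^{-cT}L\big)\le e^{cT/2}\,e^{cT/2}\,e^{-2cT}=e^{-cT}.\qquad∎$$
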